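# How Many Layers Can Training Save a Graph Neural Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

OptGNN (Yau et al., 2024) is a graph neural network trained on a semidefinite programming (SDP) loss so that its weights can adapt to a distribution of instances. We ask how much depth this adaptation can save. For the Max-Cut OptGNN with random inputs, at fixed accuracy and degree, the answer is a constant factor. We give explicit weights that, on every graph of maximum degree $\Delta$, come within $\epsilon$ of every depth-$T$ network using $\mathrm{poly}(1/\epsilon)\,T\log(2\Delta)$ layers. The competitor may have any width and may have been trained on that very graph. Neither our depth nor our width depends on the size of the graph. The proof characterizes the depth that a graph requires by the von Neumann entropy of its near-optimal SDP solutions. It extends to all Boolean Max-CSPs, provided the competitor's mean output is supplied. Finally, for arbitrary message-passing networks, we show that $p$ bits of trained weights can always be replaced by $O(p)$ extra rounds, and that $\Omega(p)$ are sometimes needed.

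## 1 Introduction

Learned solvers for combinatorial optimization rest on the hope that training can discover structure in a distribution of instances. Yau, Karalias, Lu, Xu and Jegelka (2024) designed OptGNN to combine this ability with worst-case guarantees. Each layer applies a learned matrix to the current embeddings and to the gradient of a penalized SDP objective. The SDP is a form of the relaxation of Raghavendra (2008) for maximum constraint satisfaction problems (Max-CSPs).

Their guarantee uses weights that imitate gradient descent, and takes $O(\epsilon^{-4}\Phi^4)$ layers on an instance of size $\Phi$. Their experiments use trained weights and 8 or 16 layers. It is tempting to credit the difference to training. Yet they also observe that vertex cover networks trained on one dataset perform well on others. This suggests our question:

*How many layers can an OptGNN save by being trained on its instances, compared with one whose weights are **fixed in advance**?*

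No worst-case depth bound settles this, because a trained network only has to succeed on its own distribution. We need one network that keeps up with every competitor on every instance. We obtain it from a single quantity that bounds depth from both sides: the amount by which the entropy of a Gram matrix falls short of its maximum.

We prove the following.

- **Instance optimality.** One OptGNN with explicit diagonal weights matches the SDP value of every randomly initialized Max-Cut OptGNN, with a multiplicative overhead of $\mathrm{poly}(1/\epsilon)\log(2\Delta)$ in depth (Corollary 1).
- **A characterization of depth.** Up to the same factors, and a factor of two in accuracy, the least depth that solves the Max-Cut SDP on a given graph is the value of a convex entropy program (Corollary 2).
- **All Boolean Max-CSPs.** The fixed network matches any message-passing algorithm whose mean output it receives as a positional encoding (Theorem 3.2 and Corollary 1).
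- **Arbitrary networks.** With biases, positional encodings and rounding allowed, $p$ bits of weights save at most $O(p/\epsilon^2)$ rounds. The dependence on $p$ is tight (Theorem 3.3).

## 2 Background and Related Work

**Neural and local SDP solvers.** Qian and Morris (2026) study which GNNs can represent SDP solutions, and Chen et al. (2026) use GNNs within branch and bound for Max-Cut. Fan and Montanari (2017) design local algorithms for the bisection SDP on sparse random graphs. We adopt their view of a local algorithm as a generator of a covariance matrix. Their algorithms are tailored to a graph model, whereas ours competes with all mean-zero local algorithms on every graph.

**Entropy in SDP algorithms.** The regret of matrix multiplicative weights is controlled by quantum relative entropy (Tsuda et al., 2005). This method and its relatives give nearly linear-time SDP solvers (Arora and Kale, 2007; Steurer, 2010; Carmon et al., 2019; Lee and Padmanabhan, 2020; Cai and Lindsey, 2025). Entropy is therefore a familiar bound on their *iteration counts*. Each iteration, however, applies a new matrix exponential, so a direct simulation has *depth* superlinear in the entropy parameter. Instance optimality requires linear depth. Our algorithm borrows the monotone growth of packing solvers (Peng et al., 2016) and the alternation of descent with saddle escape (Journée et al., 2010; Jin et al., 2017).

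**Limits of locality.** Near-optimal cuts require logarithmically many rounds in the worst case (Chang and Li, 2023). Bravyi et al. (2020) bound shallow quantum algorithms by observing that locality and sign symmetry force distant outputs to be uncorrelated. Lemma 3.1 uses the same observation. Our main contribution is its converse.

**Knowledge of the instance.** Csóka (2012) shows that shared randomness can replace knowledge of a graph's local statistics, for approximation guarantees that hold uniformly over a class of graphs. Theorem 3.3 compares algorithms on each instance, where extra rounds turn out to be necessary. Its proof combines the entropy method for random walks (Benjamini et al., 2015) with correlated sampling (Kleinberg and Tardos, 2002).

## 3 Instance-Optimal Networks without Training

We explain the argument for Max-Cut, give the algorithm for general losses, and then realize it as an OptGNN. The longer proofs are in the appendices.

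### 3.1 What a Shallow Max-Cut Network Can Output

For unit vectors $v_i$ on the vertices of $G=(V,E)$, with Gram matrix $X$, put
$$\mathrm{val}(X)=\frac1{|E|}\sum_{ij\in E}\frac{1-X_{ij}}2 .$$
The maximum of this quantity is $\mathrm{SDP}(G)$. The Max-Cut OptGNN has layers
$$v_i\leftarrow\mathrm{NORMALIZE}\Big(M_t\begin{bmatrix}v_i\\ \sum_{j\sim i}v_j\end{bmatrix}\Big).\tag{1}$$
Throughout, a zero vector is normalized to an independent uniformly random unit vector.

By *random inputs* we mean independent initial embeddings whose laws are invariant under negation. The map (1) is odd. With random inputs, its outputs therefore have mean zero for every choice of weights. After $T$ layers, outputs at distance greater than $2T$ are independent, so $\mathbb E X$ is sparse and its eigenvalues are at most $(2\Delta)^{2T}$.

On $N$ vertices, the von Neumann entropy of $\mathbb EX/N$ is thus within $2T\log(2\Delta)$ of its maximum $\log N$. We will show that a fixed network matches *every* solution with this much entropy, using depth proportional to the deficit.

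### 3.2 An Algorithm for Local Losses

**Definition (Local loss).** An instance has nodes $[N]$ and a list $\mathcal P$ of factors, each a set of $\kappa\ge2$ nodes. Node $s$ lies in $\deg(s)\in[1,\Delta]$ factors, and two nodes are adjacent if they share a factor. There may also be a fixed unit reference vector $v_\emptyset$. Let $X_e$ be the Gram matrix of the vectors in factor $e$, together with $v_\emptyset$ if present. The loss of a collection of unit vectors is
$$\mathcal L(X)=\frac1{|\mathcal P|}\sum_e\ell_e(X_e),\qquad \ell_e(Y)=\langle C_e,Y\rangle+\sum_j\big(\langle A_{ej},Y\rangle-b_{ej}\big)^2 ,$$
where $C_e$ and $A_{ej}$ are symmetric. The parameter $\theta$ bounds $\kappa$, the number of squares per factor, and the absolute values of all coefficients.

For Max-Cut, $\mathcal L=-\mathrm{val}$ and $\theta=2$. The loss of Yau et al. for a Boolean Max-$k$-CSP with penalty $\rho$ also has this form. Its nodes are the nonempty subsets of the predicates' scopes, and $\theta=\mathrm{poly}(2^k,1+\rho)$. Their vertex cover loss, divided by $|E|$, is another example.

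**Definition (Entropy deficit).** Let $D$ be diagonal with $D_{ss}=\deg(s)/\min_t\deg(t)$. For $Z\succeq0$ with $Z_{ss}\le1$, set
$$h(Z)=\frac{\operatorname{tr}(S\log S)}{\operatorname{tr}D},\qquad S=D^{1/2}ZD^{1/2}.$$

Since $\operatorname{tr}S\le\operatorname{tr}D$,
$$h(Z)\le\log\max\{1,\|D\|\,\|Z\|\}.\tag{2}$$
If $Z$ has unit diagonal, then $h(Z)$ is $\log\operatorname{tr}D$ minus the von Neumann entropy of $S/\operatorname{tr}D$, and is nonnegative.

A *$T$-round algorithm* outputs at each node $s$ a unit vector $v_s$ determined by independent random seeds at the nodes within distance $T$. Its rule may depend on $s$ and on the entire instance.

**Lemma 3.1.** *For a $T$-round algorithm, let $m_s=\mathbb Ev_s$ and $Z_{st}=\mathbb E\langle v_s-m_s,v_t-m_t\rangle$. Then $h(Z)\le(2T+1)\log(\kappa\Delta)$.*

*Proof.* We have $|Z_{st}|\le1$, and $Z_{st}=0$ beyond distance $2T$. A ball of radius $2T$ has at most $(\kappa\Delta)^{2T}$ nodes, so $\|Z\|\le(\kappa\Delta)^{2T}$. Apply (2) with $\|D\|\le\Delta$. ∎

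**The architecture.** The general OptGNN layer of Yau et al. is
$$U\leftarrow M_t\begin{bmatrix}U\\ \nabla(U)\end{bmatrix},\tag{3}$$
where the columns $u_s$ of $U$ are the embeddings and $\nabla(U)$ is the gradient of a penalized Lagrangian. We call the rows of $U$ *channels*.

We choose the Lagrangian as follows. Add $\|A_{ej}\|I$ to each $A_{ej}$, and adjust $b_{ej}$ so that $\ell_e$ is unchanged on unit vectors. Now every $A_{ej}\succeq0$. With $\lambda=\mathrm{poly}(\theta)/\epsilon$ as specified in Appendix A, put
$$\ell_e^\lambda(Y)=\ell_e(Y)+\frac\lambda2\sum_{s\in e}(Y_{ss}-1)^2,\qquad \nabla(U)_s=\frac1{\deg(s)}\sum_{e\ni s}\frac{\partial\ell_e^\lambda}{\partial u_s}.$$
Messages are thus averaged, which on regular instances is equivalent to summing them. Our inputs are independent standard Gaussians, and we normalize once, after the last layer.

We also allow an *offset* $m=(m_s)$, stored in additional channels that never change. If there is a reference vector, it occupies these channels, with $m_\emptyset=v_\emptyset$. Let $Z$ be the Gram matrix of the other channels. Padding matrices with zeros where needed, define
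$$f_e(Y)=\lambda^{-1}\ell^\lambda_e\big((m^\top m)_e+Y\big),\qquad H(Z)=\operatorname{Diag}(\deg)^{-1}\sum_e\nabla f_e(Z_e).$$
The message on a non-offset channel $x\in\mathbb R^N$ is then $2\lambda H(Z)x$.

**The algorithm.** We first work with covariance matrices. An *estimate* of $Z\succeq0$ is any family $\hat Z=(\hat Z_e)$ satisfying
$$(1-\eta)Z_e\preceq\hat Z_e\preceq(1+\eta)Z_e\quad\text{for all }e.$$
The formula for $H$ applies to such families. The parameters $\eta,J,K,L$ are set in Appendix B.

> **Algorithm 1.** Start from $Z=0$ and repeat the following phase $J$ times.
>
> 1. **Amplify.** Set $Z_0=Z$ and $\Sigma_0=\eta I$, and take an estimate $\hat Z_0$. For $t=0,\dots,K-1$, take an estimate $\hat\Sigma_t$ and set
> $$Z_{t+1}=Z_t+\eta\Sigma_t,\qquad \hat Z_{t+1}=\hat Z_t+\eta\hat\Sigma_t,$$
> $$B_t=I-\eta H(\hat Z_{t+1}),\qquad \Sigma_{t+1}=B_t\Sigma_tB_t^\top .$$
> 2. **Average.** Set $Z=(Z_0+Z_K)/2$.
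> 3. **Descend.** Repeat $L$ times: take an estimate $\hat Z$, put $B=I-\eta H(\hat Z)$, and replace $Z$ by $BZB^\top$.

Amplification is a power iteration on noise that is never restarted within a phase. Growing directions are added to the solution, which raises the penalties and stops their growth. The matrices $B_t$ consequently decrease in the positive semidefinite order. A trace inequality for decreasing products (Lemma E.1) then shows that, after $K\propto h$ steps, no direction of deficit at most $h$ can still offer a significant improvement.

### 3.3 One OptGNN for All Instances

**Theorem 3.2.** *For every $\theta$, $\Delta$, $h\ge1$ and $\epsilon\in(0,1)$, there is an OptGNN $\mathcal U$ of the form (3) with*
$$\text{depth}\le\mathrm{poly}(\theta/\epsilon)\,h,\qquad \text{width}\le\mathrm{poly}(\theta/\epsilon)\,h^2\log(2\Delta),$$
*not counting offset channels, that has the following property. For every instance with parameters $\theta,\Delta$, every offset $m$, and every $Z^*\succeq0$ with $\|m_s\|^2+Z^*_{ss}=1$ and $h(Z^*)\le h$,*
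$$\mathbb E\,\mathcal L(\mathcal U)\le\mathcal L(m^\top m+Z^*)+\epsilon .$$
*The weights depend only on $\theta,\Delta,h,\epsilon$, and both halves of each $M_t$ are diagonal.*

**Corollary 1 (Instance optimality).** *For $T\ge1$, one OptGNN $\mathcal U$ of depth $\mathrm{poly}(\theta/\epsilon)\,T\log(2\Delta)$ satisfies*
$$\mathbb E\,\mathcal L(\mathcal U)\le\mathbb E\,\mathcal L(\mathcal A)+\epsilon$$
*for every instance and every $T$-round algorithm $\mathcal A$, when its offset is the mean output of $\mathcal A$. If $\mathcal A$ is a Max-Cut OptGNN of the form (1) or (3) with random inputs, no offset is needed.*

*Proof.* The expected Gram matrix of $\mathcal A$ is $m^\top m+Z$, in the notation of Lemma 3.1. Convexity gives $\mathcal L(m^\top m+Z)\le\mathbb E\mathcal L(\mathcal A)$. Apply Lemma 3.1 and Theorem 3.2. For Max-Cut, both (1) and (3) are odd, so $m=0$. ∎

The corollary also compares rounded cuts. For any fixed hyperplane, the signs produced by such a Max-Cut network, with ties broken at random, form a mean-zero $T$-round algorithm. If they cut a fraction $c$ of the edges in expectation, then hyperplane rounding of $\mathcal U$ cuts at least $0.878(c-\epsilon)$ in expectation (Goemans and Williamson, 1995).

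Let $T_\epsilon(G)$ be the least depth at which some Max-Cut OptGNN with random inputs reaches expected value $\mathrm{SDP}(G)-\epsilon$. The minimum ranges over both forms, all widths and all weights. Compare it with the convex program
$$h_\epsilon(G)=\min\{h(X):X\succeq0,\ X_{ii}=1,\ \mathrm{val}(X)\ge\mathrm{SDP}(G)-\epsilon\}.$$

**Corollary 2 (Depth and entropy).** *For every graph $G$ of maximum degree $\Delta$ without isolated vertices,*
$$h_\epsilon(G)\le(2T_\epsilon(G)+1)\log(2\Delta),\qquad T_{2\epsilon}(G)\le\mathrm{poly}(1/\epsilon)\,(1+h_\epsilon(G)).$$

*Proof.* The first inequality is Lemma 3.1 with $m=0$. The second is Theorem 3.2 applied to a minimizer. ∎

### 3.4 Networks with Biases and Positional Encodings

Biases and positional encodings let a network learn a useful mean output. The savings from training are then governed by the description length of the weights.

**Theorem 3.3.** *Suppose that each factor has an arbitrary loss in $[0,1]$, depending on the outputs of its nodes, and that each node holds its own output in each of $n$ candidate solutions.*

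1. *For every $R\ge1$, there is a fixed $2R$-round message-passing algorithm with shared randomness whose expected average loss exceeds that of the best candidate by at most $4\kappa\sqrt{(\log n)/R}$.*
2. *For infinitely many $n$, every anonymous message-passing algorithm with excess at most $0.1$ needs $\Omega(\log n)$ rounds. This holds for Max-Cut on 6-regular graphs, even with private and shared randomness and unbounded messages.*

To apply part 1, take any depth-$T$ message-passing GNN with $p$ bits of weights and run all $n=2^p$ settings in parallel. After $T+O(\kappa^2p/\epsilon^2)$ rounds, the result is within $\epsilon$ of the best setting for that instance. The loss may be that of the rounded assignment. Unlike $\mathcal U$, this simulation has exponential width.

In part 2, the candidates can be given as input features. A one-layer OptGNN with $n$ possible weight settings can select any one of them. Thus $p$ trained bits can save $\Omega(p)$ layers over any fixed algorithm.

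## 4 Examples

**Planar graphs.** Deleting $O(N/\sqrt c)$ vertices from a planar graph leaves components of size at most $c$ (Lipton and Tarjan, 1980). For a suitable $c=O(\Delta^2/\epsilon^2)$, the deleted vertices touch at most $\epsilon|E|$ edges. Treat them as singleton parts, and zero out all entries of an optimal $X$ between different parts. The result is feasible, loses at most $\epsilon$, and has norm at most $c$. By (2), $h_\epsilon(G)=O(\log(2\Delta/\epsilon))$. The fixed network therefore solves the SDP at a depth independent of $N$.

**Bipartite expanders.** Subdivide each edge of a cubic expander once. The resulting graph has $\mathrm{SDP}(G)=1$. Its normalized adjacency matrix $A$ has a simple eigenvalue $-1$, and all other eigenvalues are at least $-1+\gamma_0$ for a constant $\gamma_0>0$.

For $\varrho=D^{1/2}XD^{1/2}/\operatorname{tr}D$ we have $\mathrm{val}(X)=(1-\operatorname{tr}A\varrho)/2$. If this is at least $1-\gamma_0/4$, then $\varrho$ has weight at least $1/2$ on the bottom eigenvector. Its entropy is then at most $\log2+\frac12\log N$. Hence $h_{\gamma_0/4}(G)\ge\frac12\log N-\log2$, and every OptGNN with random inputs needs $\Omega(\log N)$ layers.

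**The role of the mean.** On the same graph, give every vertex the input $u_i=1$. The single layer $v_i=\operatorname{sign}(\frac52u_i-\sum_{j\sim i}u_j)$ separates degree two from degree three and cuts every edge. So the offset in Corollary 1 cannot be dropped for general inputs.

## 5 Conclusion

At fixed accuracy and degree, training on the SDP loss saves a randomly initialized Max-Cut OptGNN at most a constant factor in depth. The depth it needs is a property of the graph, measured by entropy. Larger savings must come through the mean output, and they are bounded by the number of trained bits.

These results do not make training unnecessary in practice. Our polynomial in $1/\epsilon$ is large, and a network of depth $\tau$ uses weights as large as $2^{O(\tau^2)}$. The error is additive, so it says little about dense random graphs, where the maximum cut is close to one half. We leave open whether the factor $\log(2\Delta)$ can be removed, and whether the fixed network can itself have the form (1).

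## A Normal Form of the Loss

Write $|Y|$ for the largest absolute entry of a matrix and $\|Y\|_\infty$ for its largest absolute row sum. Products and inequalities of vectors are coordinatewise. Constants in $O(\cdot)$ are absolute.

Choose $\Theta=\mathrm{poly}(\theta)\ge\theta$ that bounds $|\ell_e|$, $|\nabla\ell_e|$, and the Lipschitz constants of $\ell_e$ and $\nabla\ell_e$ in the norm $|\cdot|$, on the set $|Y|\le6$. Put
$$\lambda=10^3\Theta^2/\epsilon,\qquad \beta=10^{-3},\qquad a_s=1-\|m_s\|^2\in[0,1].$$
Then $f_e(Y)=\frac12\sum_{s\in e}(Y_{ss}-a_s)^2+\varphi_e(Y)$, where $\varphi_e$ is a convex quadratic with
$$|\nabla\varphi_e(0)|\le\beta/\kappa,\qquad|\nabla\varphi_e(Y)-\nabla\varphi_e(Y')|\le(\beta/\kappa)|Y-Y'|.\tag{4}$$
Since every $A_{ej}\succeq0$, the gradient is monotone:
$$Y\succeq Y'\ \Longrightarrow\ \nabla f_e(Y)\succeq\nabla f_e(Y').\tag{5}$$

Let $\pi_s=\deg(s)/(\kappa|\mathcal P|)$. Let $P_0$ be the transition matrix that moves from $s$ to a uniform node of a uniform factor containing $s$, and put $P=(I+P_0)/2$. Both $P$ and $H(\hat Z)$ are self-adjoint in $L^2(\pi)$.

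Write $[A,Y]=\operatorname{tr}(\operatorname{Diag}(\pi)AY)$, so that $\big|[A,Y]\big|\le\|A\|_\infty|Y|$. If $A$ is self-adjoint in $L^2(\pi)$ and $Y\succeq0$, then also $\big|[A,Y]\big|\le\|A\|_\infty[I,Y]$.

Finally, set $F(Z)=\frac1{\kappa|\mathcal P|}\sum_ef_e(Z_e)$. There is a positive semidefinite quadratic form $Q$, with associated bilinear form $Q(\cdot,\cdot)$, such that
$$F(Z+Y)=F(Z)+[H(Z),Y]+Q(Y),\qquad [H(Z+Y),Y']=[H(Z),Y']+2Q(Y,Y').\tag{6}$$
By (4), $Q(Y)\le|Y|^2$.

## B Analysis of Algorithm 1

Fix $\delta\in(0,1)$ and $Z^*\succeq0$ with $|Z^*|\le1$ and $h(Z^*)\le h$. For a sufficiently small absolute constant $c_1\le10^{-3}$ and a sufficiently large absolute constant $C_1$, set
$$\eta=c_1\delta^3,\quad J=\lceil C_1\delta^{-3}\rceil,\quad L=\lceil1/\eta\rceil,\quad K=\Big\lceil\frac{4(h+2+\log(1/\eta))}{\eta\delta}\Big\rceil .$$

**Theorem B.1.** *For any choice of estimates, the output $Z$ of Algorithm 1 satisfies $|Z|\le2$ and $F(Z)\le F(Z^*)+2\delta$.*

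We analyze one step, then amplification, then descent.

**Lemma B.2 (One step).** *Let $Z\succeq0$ have diagonal $z\le4$. Let $\hat Z$ be an estimate, $\hat H=H(\hat Z)$ and $B=I-\eta\hat H$. Then*
$$\|\hat H-H(Z)\|_\infty\le8\eta,\qquad \|H(Z)\|_\infty\le5,\qquad\|\hat H\|_\infty\le5 .$$
*If $\Sigma\succeq0$ has diagonal $p$, then the diagonal $p'$ of $B\Sigma B^\top$ satisfies*
$$p'\le p-2\eta(z-a)p+\tfrac\eta{25}(p+Pp).\tag{7}$$

*Proof.* We have $|\hat Z_e-Z_e|\le4\eta$. By (4), the absolute entries of $\hat H-H(Z)$ are bounded by those of $4\eta I+4\beta\eta P_0$, and hence by those of $8\eta P$.

Put $g=z-a\in[-1,4]^N$. The absolute entries of $H(Z)-\operatorname{Diag}(g)$ are bounded by those of $5\beta P_0$, and hence of $10\beta P$. So the absolute entries of $\hat H-\operatorname{Diag}(g)$ are bounded by those of $P/50$. The norm bounds follow.

Write $\Sigma$ as a Gram matrix. The triangle inequality and Jensen's inequality give
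$$\sqrt{p'}\le(1-\eta g)\sqrt p+\tfrac\eta{50}\sqrt{Pp}.$$
Squaring yields
$$p'\le p-2\eta gp+16\eta^2p+\tfrac{\eta(1+\eta)}{50}(p+Pp)+\tfrac{\eta^2}{2500}Pp,$$
which implies (7) because $\eta\le10^{-3}$. ∎

**Lemma B.3 (Amplification).** *Let $z_t$ and $p_t$ be the diagonals of $Z_t$ and $\Sigma_t$. If $z_0\le a+1$, then:*

1. *$z_t\le a+1.15$ and $p_t\le2$ for all $t\le K$;*
2. *$F(Z_K)\le F(Z_0)+83\eta$;*
3. *$[H(Z_K),Z^*]\ge-\delta/3$.*

*Proof.* **Part 1.** Suppose inductively that $z_t\le4$. The $z_u$ increase, so (7) applies at every step $u<t$, with $z=z_{u+1}$. Since $\eta p_u=z_{u+1}-z_u$,
$$2\eta(z_{u+1}-a)p_u\ge(z_{u+1}-a)^2-(z_u-a)^2 .$$
Sum (7) over $u<t$ and use $-1\le z_0-a\le1$:
$$p_t+(z_t-a)^2\le\eta+(z_0-a)^2+\tfrac1{25}(I+P)(z_t-z_0)\le1.321 .$$
This gives both bounds at time $t$. It also gives $z_{t+1}=z_t+\eta p_t\le4$, which continues the induction.

**Part 2.** Put $\hat H_t=H(\hat Z_{t+1})$. By self-adjointness,
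$$[I,\Sigma_{t+1}]=[I,\Sigma_t]-2\eta[\hat H_t,\Sigma_t]+\eta^2[\hat H_t^2,\Sigma_t].$$
Convexity and Lemma B.2 now give
$$F(Z_{t+1})-F(Z_t)\le\eta[H(Z_{t+1}),\Sigma_t]\le\tfrac12[I,\Sigma_t-\Sigma_{t+1}]+\big(\tfrac{25}2+8\big)\eta^2[I,\Sigma_t].$$
Sum over $t$, using $[I,\Sigma_0]=\eta$ and $\sum_{t<K}\eta[I,\Sigma_t]=[I,Z_K-Z_0]\le4$.

**Part 3.** The matrices $\tilde B_t=D^{1/2}B_tD^{-1/2}$ are symmetric, with eigenvalues in $[1-5\eta,1+5\eta]$. Each block of $\hat Z_t$ increases with $t$, so (5) gives $\tilde B_0\succeq\dots\succeq\tilde B_{K-1}$.

Let $\Pi=\tilde B_{K-1}\cdots\tilde B_0$. Since $D\succeq I$,
$$D^{1/2}\Sigma_KD^{1/2}=\eta\,\Pi D\Pi^\top\succeq\eta\,\Pi\Pi^\top .$$
Lemma E.1 and part 1 therefore imply
$$\eta\operatorname{tr}\tilde B_{K-1}^{2K}\le\eta\|\Pi\|_F^2\le2\operatorname{tr}D .$$
Apply Fact E.2 with $S=D^{1/2}Z^*D^{1/2}$ and $A=2K\log\tilde B_{K-1}+(\log\eta)I$. After dividing by $\operatorname{tr}D$, we get
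$$2K[\log B_{K-1},Z^*]\le h+\log(1/\eta)+2 .$$
Finally, $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. With Lemma B.2, this yields
$$-[H(Z_K),Z^*]\le\frac{h+\log(1/\eta)+2}{2K\eta}+25\eta+8\eta\le\frac\delta3 .\qquad∎$$

Write $\gamma(Z)=[H(Z),Z]$.

**Lemma B.4 (Descent).** *Suppose that descent starts from $Z'$ with diagonal at most $a+1.15$ and ends at $Z''$. Then $Z''$ has diagonal at most $a+1$, and*
$$F(Z'')\le F(Z')+O(\eta)-c\,\delta^3\,\mathbf 1[\gamma(Z')\ge\delta/3]$$
*for an absolute constant $c>0$. Neither $c$ nor the implied constant depends on $c_1$.*

*Proof.* Let $z$ be the current diagonal and $u=z-a$. While $u\le1.15$, inequality (7) with $p=z$ gives $u'\le u-2\eta uz+0.18\eta$.

Where $u_s\ge1/2$, we have $u_sz_s\ge1/4$, so $u'_s\le u_s-\eta/4$. Elsewhere $-u_sz_s\le1$, so $u'_s<1$. Hence
$$\max u'\le\max\{1,\ \max u-\eta/4\},$$
which proves the diagonal bound after $L$ steps.

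For one step, let $Y=BZB^\top-Z$ and $H=H(Z)$. Lemma B.2 gives $|Y|\le41\eta$ and $|Y+\eta(HZ+ZH^\top)|=O(\eta^2)$. By (6),
$$F(Z+Y)\le F(Z)-2\eta[H^2,Z]+O(\eta^2)\le F(Z)-\tfrac\eta2\gamma(Z)^2+O(\eta^2).$$
The last step is Cauchy–Schwarz: $\gamma(Z)^2\le[H^2,Z][I,Z]\le4[H^2,Z]$. The error terms sum to $O(\eta)$.

Also by (6),
$$|\gamma(Z+Y)-\gamma(Z)|\le\big|[H(Z+Y),Y]\big|+2|Q(Y,Z)|\le13|Y|\le533\eta .$$
If $\gamma(Z')\ge\delta/3$, then $\gamma\ge\delta/6$ for at least $\delta/(3200\eta)$ steps. Each of these contributes a decrease of at least $\eta\delta^2/72$. ∎

*Proof of Theorem B.1.* By Lemmas B.3 and B.4, every phase starts and ends with diagonal at most $a+1$. Consider one phase. Put $Y=Z_K-Z_0$ and $Z'=Z_0+Y/2$, and let $Z''$ be the result of descent. By (6) and Lemma B.3,
$$F(Z')=\tfrac12\big(F(Z_0)+F(Z_K)\big)-\tfrac14Q(Y)\le F(Z_0)+O(\eta)-\tfrac14Q(Y).\tag{8}$$
Since $Q(Z^*)\le1$, we also have
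$$[H(Z'),Z^*]=[H(Z_K),Z^*]-Q(Y,Z^*)\ge-\delta/3-\sqrt{Q(Y)} .$$
Convexity then gives
$$F(Z')-F(Z^*)\le\gamma(Z')+\delta/3+\sqrt{Q(Y)} .$$

If the left side exceeds $\delta$, then $\gamma(Z')\ge\delta/3$ or $Q(Y)\ge\delta^2/9$. In either case, (8) and Lemma B.4 show that the phase decreases $F$ by at least $c'\delta^3$ for an absolute $c'>0$, provided $c_1$ is small. Otherwise $F(Z'')\le F(Z^*)+2\delta$. Thus
$$F(Z'')\le\max\{F(Z_0)-c'\delta^3,\ F(Z^*)+2\delta\}.$$
Initially $F(0)-F(Z^*)\le-[H(0),Z^*]\le5$, so $J$ phases suffice. ∎

## C From Covariances to OptGNN

We prove Theorem 3.2 by simulating Algorithm 1 with $\delta=\epsilon/(20\lambda\theta)$. Each estimate is computed from its own Gaussian channels. Until they are needed, these channels are stored at an amplitude too small to affect the gradient.

**Registers.** For each phase and each $t<K$, introduce an $N\times N$ matrix $W$, called a *register* and initially equal to $\eta I$.

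During its own amplification, $W$ is multiplied on the left by $B_0,\dots,B_{t-1}$ in turn. It then satisfies $WW^\top=\eta\Sigma_t$ and becomes *active*. At the end of that amplification it is divided by $\sqrt2$. Afterwards it is multiplied by the matrix $B$ of every descent step.

Whenever Algorithm 1 forms a matrix $B$, the matrix being estimated equals $\sum_{\text{active}}WW^\top$. So does the output.

**Blocks.** An *epoch* is a whole amplification, a single descent step, or the final readout. For each pair of an epoch and a register, allocate a *block* of $b$ channels. There are $n_b=JK(J(L+1)+1)$ blocks.

The intended content of a block is $W\Gamma$, where $\Gamma\in\mathbb R^{N\times b}$ has independent $N(0,1/b)$ entries and is used for this block only. The block is *visible* while its epoch is running and its register is active. It is *hidden* before that and erased afterwards. A register does not change while one of its blocks is visible.

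**The ideal run.** When a block becomes visible, use $(W\Gamma\Gamma^\top W^\top)_e$ to estimate $(WW^\top)_e$, provided it lies between $1-\eta$ and $1+\eta$ times that matrix. Otherwise use the exact matrix, and call this a *repair* at $e$.

Sums of estimates are estimates, so this defines a valid run of Algorithm 1. Its output $Z$ always satisfies Theorem B.1.

When a block becomes visible, $W$ depends only on blocks that became visible earlier. It is therefore independent of $\Gamma$. Apply Fact E.3 to the span of the rows of $W$ indexed by $e$. A given block then needs a repair at $e$ with probability at most $2\exp(C\kappa-c\eta^2b)$.

Let $\tau=J(K+L)+1$, and fix a factor $e$. Let $\mathcal E_e$ be the event that both of the following hold at every node within distance $\tau$ of $e$:

- no factor containing the node is ever repaired;
- the node's row in every $\Gamma$ has norm at most 2.

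At most $(\kappa\Delta)^{\tau+1}$ factors, and at most as many nodes, are involved. By a union bound, $\Pr[\mathcal E_e]\ge1-\eta$ for some
$$b=O\big(\eta^{-2}(\theta+\tau\log(\theta\Delta)+\log(n_b/\eta))\big).$$

**The network.** Store visible blocks at scale 1 and hidden blocks at scale $\mu$. The first layer rescales the inputs accordingly, and each later layer performs one step of the schedule above.

A step multiplies prescribed channels by $I-\eta H$ and rescales channels by prescribed numbers. The message on a channel $x$ is $2\lambda Hx$, so this is a layer (3) with diagonal weights that do not depend on the instance. The depth $\tau$ and the width $n_bb$ satisfy the stated bounds.

If $x$ denotes the unscaled content of a block, the network evaluates $H$ at
$$Z_{\rm net}=\sum_{\text{visible}}xx^\top+\mu^2\sum_{\text{hidden}}xx^\top .$$

Assume $\mathcal E_e$. After $t$ steps, consider the nodes within distance $\tau-t$ of $e$. Their ideal contents have norm at most $2^{t+1}$, since each $B$ links only adjacent nodes and has $\|B\|_\infty\le2$. Let $\xi_t$ be the largest distance between an actual and an ideal content at these nodes. Then $\xi_0=0$.

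Suppose $\xi_t\le1$. On factors contained in this set of nodes, $Z_{\rm net}$ differs from the ideal estimate by at most $n_b4^{\tau+2}(\xi_t+\mu^2)$ in each entry. By (4), the rows of $H$ at nodes within distance $\tau-t-1$ differ by at most twice this amount in $\ell_1$. Consequently
$$\xi_{t+1}\le\Xi(\xi_t+\mu^2),\qquad \Xi=n_b8^{\tau+2}.$$

Choose $\mu^2=\eta(2\Xi)^{-\tau}$. By induction, $\xi_t+\mu^2\le(2\Xi)^t\mu^2\le\eta/\Xi$ for all $t\le\tau-1$. At readout, $(Z_{\rm net})_e$ is therefore within $\eta$ of the ideal estimate, and within $3\eta$ of $Z_e$, in every entry.

**Normalization.** Let $Y$ be a local Gram matrix with $|Y|\le6$, and let $\bar Y$ be the Gram matrix of the normalized vectors. Put $\nu=\max_{s\in e}|Y_{ss}-1|$. Since $Y_{st}=\bar Y_{st}\sqrt{Y_{ss}Y_{tt}}$, we have $|\bar Y-Y|\le\nu$. Thus
$$\ell_e(\bar Y)\le\ell_e(Y)+\Theta\nu\le\ell_e^\lambda(Y)+\frac{\Theta^2}{2\lambda}=\ell_e^\lambda(Y)+\frac\epsilon{2000}.$$

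By (4), $f_e$ is $5\kappa$-Lipschitz on positive semidefinite matrices with entries at most 4. On $\mathcal E_e$, the network's loss at $e$ is therefore at most
$$\lambda f_e(Z_e)+15\lambda\kappa\eta+\epsilon/2000 .$$
Outside $\mathcal E_e$, it is at most $\Theta\le\lambda f_e(Z_e)+2\Theta$.

Average over $e$ and take expectations. Theorem B.1 and the identity $\lambda\kappa F(Z^*)=\mathcal L(m^\top m+Z^*)$ give
$$\mathbb E\,\mathcal L(\mathcal U)\le\mathcal L(m^\top m+Z^*)+\lambda\kappa(2\delta+15\eta)+\frac\epsilon{2000}+2\Theta\eta\le\mathcal L(m^\top m+Z^*)+\epsilon .\qquad∎$$

## D Proof of Theorem 3.3

**Upper bound.** Let $\ell_e(k)$ be the loss of candidate $k$ at factor $e$, and let $g_k(s)$ be its average over the factors containing $s$. Then $\mathbb E_\pi g_k$ is the average loss of candidate $k$. Put $\bar P=\frac1R\sum_{t<R}P^t$. The algorithm has three steps and uses at most $2R$ rounds.

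1. Each node $s$ computes $(\bar Pg_k)(s)$ for all $k$. It lets $p(s)$ be the point mass on a minimizing index.
2. The nodes compute the probability vectors $q=\bar Pp$.
3. Each node draws $k(s)\sim q(s)$ as in Fact E.4, and returns its output in that candidate.

Since $\bar P$ is self-adjoint and preserves $\pi$,
$$\mathbb E_\pi\langle q,g\rangle=\mathbb E_\pi\langle p,\bar Pg\rangle=\mathbb E_\pi\min_k\bar Pg_k\le\min_k\mathbb E_\pi g_k.\tag{9}$$

Next we show that neighbors usually agree. Let $s,s'$ be independent uniform nodes of a uniform factor, so that $s\sim\pi$ and $s'\sim P_0(s,\cdot)$. Write $p_t=P^tp$, let $\mathrm{Ent}$ denote Shannon entropy, and put $d(x,y)=\|\sqrt x-\sqrt y\|_2^2$. The function $d$ is jointly convex, and
$$\tfrac14\|x-y\|_1^2\le d(x,y)\le\mathrm{KL}(x\|y).$$
Using $P=(I+P_0)/2$ and then the triangle inequality,
$$\begin{aligned}\mathbb E_\pi\mathrm{Ent}(p_{t+1})-\mathbb E_\pi\mathrm{Ent}(p_t)&=\tfrac12\,\mathbb E\big[\mathrm{KL}(p_t(s)\|p_{t+1}(s))+\mathrm{KL}(p_t(s')\|p_{t+1}(s))\big]\\&\ge\tfrac14\,\mathbb E\,d(p_t(s),p_t(s')).\end{aligned}$$
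The left sides sum to at most $\log n$. Convexity gives $\mathbb E\,d(q(s),q(s'))\le4(\log n)/R$. Hence
$$\Pr[k(s)\ne k(s')]\le\mathbb E\|q(s)-q(s')\|_1\le4\sqrt{(\log n)/R}.$$

For each $s\in e$, the algorithm's loss at $e$ is at most $\ell_e(k(s))+\sum_{s'\in e}\mathbf 1[k(s')\ne k(s)]$. Average over $e$ and $s$, and apply (9).

**Lower bound.** For infinitely many $N$, there is a 6-regular graph $G$ on $N$ vertices with girth $\Omega(\log N)$ and least eigenvalue at least $-2\sqrt5$ (Lubotzky et al., 1988). Every cut of $G$ has value at most $\frac12+\frac{\sqrt5}6<0.88$. Consider an algorithm with $R$ rounds, where $2R+3$ is less than the girth.

Take $n=5000N$ independent random cuts $x_v=\sigma(-1)^{\mathrm{dist}(w,v)}$, each with a uniform vertex $w$ and a uniform sign $\sigma$. Lift them to the bipartite double cover $G'$ of $G$, and also to two disjoint copies of $G$. These two instances have the same size and the same local views. The algorithm's expected cut on $G'$ is therefore below $0.88$.

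Now replace a uniformly chosen candidate on $G'$ by the bipartition of $G'$, which has value 1. Fix an edge $ij$. The outputs at $i$ and $j$ depend only on the ball of radius $R+1$ around $i$. This ball is a tree and projects isomorphically into $G$. Let $\chi$ be the restriction of the bipartition to it.

An original candidate equals $\chi$ on the ball with some probability $\alpha\ge1/(2N)$, since it suffices that $w$ is the image of $i$ and $\sigma$ is the right sign. The likelihood ratio between the new and the old view is the number of candidates equal to $\chi$, divided by $n\alpha$. Under the old law, its variance is at most $1/(n\alpha)$. The two views are thus within total variation distance $\frac12\sqrt{2N/n}=0.01$.

The expected cut remains below $0.89$, so the excess loss is greater than $0.1$ for some list of candidates. Finally, $\log n=\Theta(\log N)$. ∎

## E Auxiliary Lemmas

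**Lemma E.1 (Decreasing products).** *If $B_0\succeq B_1\succeq\dots\succeq B_{K-1}\succ0$ are symmetric, then*
$$\operatorname{tr}B_{K-1}^{2K}\le\|B_{K-1}\cdots B_0\|_F^2 .$$

*Proof.* Let $y_K$ be a top unit eigenvector of $B_{K-1}$, with eigenvalue $\omega$, and put $y_t=B_ty_{t+1}$. We claim, by downward induction on $t$, that
$$\langle y_{t+1},B_ty_{t+1}\rangle\ge\omega\|y_{t+1}\|^2 .$$
This holds for $t=K-1$. Assume it for $t$, and put $r_j=\langle y_{t+1},B_t^jy_{t+1}\rangle$. Cauchy–Schwarz gives
$$r_3/r_2\ge r_2/r_1\ge r_1/r_0\ge\omega .$$
Hence $\|y_t\|\ge\omega\|y_{t+1}\|$ and $\langle y_t,B_ty_t\rangle\ge\omega\|y_t\|^2$. Since $B_{t-1}\succeq B_t$, the claim follows for $t-1$. We conclude that $\|B_0\cdots B_{K-1}\|\ge\omega^K$.

We finish with the standard exterior-power argument. The $j$-th exterior powers of the $B_t$ are also positive definite and decreasing. Applying the bound to them gives
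$$\prod_{i\le j}\sigma_i(B_0\cdots B_{K-1})\ge\prod_{i\le j}\sigma_i(B_{K-1})^K\qquad\text{for every }j,$$
where $\sigma_i$ denotes the $i$-th largest singular value. Weak log-majorization implies weak majorization (Bhatia, 1997, Chapter II). Applying this to the squared singular values proves the lemma. ∎

We also used three standard facts.

**Fact E.2 (Klein's inequality).** For symmetric $A$ and $S\succeq0$,
$$\operatorname{tr}(AS)\le\operatorname{tr}(S\log S)-\operatorname{tr}S+\operatorname{tr}e^A .$$

**Fact E.3 (Vershynin, 2018, Theorem 4.6.1).** There are absolute constants $C,c>0$ such that, if $\Gamma\in\mathbb R^{\kappa\times b}$ has independent $N(0,1/b)$ entries and $0<\eta<1$, then
$$\Pr\big[\|\Gamma\Gamma^\top-I\|>\eta\big]\le2\exp(C\kappa-c\eta^2b).$$

**Fact E.4 (Kleinberg and Tardos, 2002).** Parties holding distributions $q(s)$ on a finite set can use shared randomness, without communicating, to draw $k(s)\sim q(s)$ so that $\Pr[k(s)\ne k(s')]\le\|q(s)-q(s')\|_1$ for all $s,s'$.
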